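# A Nyquist Rate for $\mathcal H_2$-Optimal Model Reduction with Poles in a Prescribed Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projected $\mathcal H_2$ method of Hokanson and Magruder builds a reduced order model from finitely many values of a transfer function. We ask how many values guarantee a nearly *globally* optimal model, and how many are saved by the method's adaptive outer loop. We consider scalar complex models of degree $r$ with poles in a compact subset $\Omega$ of the open left half plane. We count exact evaluations made by deterministic methods in the worst case, and assume that each projected problem is solved globally. The answer depends on one constant $\kappa$, which for hyperbolically convex $\Omega$ is $1+(\text{area}+\text{perimeter})/2\pi$. As $r\to\infty$, an explicit set of $(1+o(1))\kappa r$ points gives the optimal error up to $\epsilon\|H\|$. Below this rate no method, even an adaptive one, has a guarantee appreciably better than that of returning zero. For an error within a factor $1+\epsilon$ of optimal, the threshold for nonadaptive methods is $2\kappa r$, provided $\Omega$ has no isolated points. For connected $\Omega$ and large $r$, the outer loop lowers this to $(\kappa+O(\kappa^{3/4}))r$, so the gain from adaptivity tends to exactly two as $\kappa$ grows. We also find the first two thresholds for real models.

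## 1. Introduction

A stable linear time-invariant system with one input and one output is described by its transfer function $H$. We take $H$ in the Hardy space $\mathcal H_2$ of the right half plane $\mathbb C_+$, with norm
$$\|H\|^2=\frac1{2\pi}\int_{-\infty}^\infty|H(\mathrm i\omega)|^2\,d\omega .$$
The $\mathcal H_2$-optimal model reduction problem seeks the rational function of degree $r$, the *reduced order model* (ROM), that is closest to $H$. For large systems the main expense is evaluating $H$.

Hokanson and Magruder [15] observe that the values of $H$ at $\boldsymbol\mu=[\mu_1,\dots,\mu_n]\in\mathbb C_+^n$ determine $P(\boldsymbol\mu)H$, where $P(\boldsymbol\mu)$ is the orthogonal projector onto the span of the kernels $(s+\overline{\mu_j})^{-1}$. Their inner loop solves the *projected problem*
$$\min_{R}\ \|P(\boldsymbol\mu)[H-R]\| \tag{1.1}$$
over the ROMs $R$. Their outer loop appends reflected poles of the solution to $\boldsymbol\mu$. Using the angle between the range of $P(\boldsymbol\mu)$ and one tangent space, they give conditions under which a limit of this iteration is a stationary point of the original problem.

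Here we ask how many points are needed before (1.1) can replace the original problem globally. This requires the angle between the range of $P(\boldsymbol\mu)$ and the whole set of ROMs.

### 1.1. Space of ROMs

Some restriction on the poles is needed, because a sharp enough resonance is nearly invisible to any given finite set of points. We fix a nonempty compact set $\Omega$ in the open left half plane and define
$$\mathcal R_r=\{p/q:\ \deg p<\deg q\le r,\ \text{all roots of $q$ lie in }\Omega\},\qquad \sigma_r(H)=\min_{R\in\mathcal R_r}\|H-R\|.$$
Coefficients are complex until section 6. If an unconstrained optimal ROM has its poles in $\Omega$, then $\sigma_r(H)$ is the usual optimal error. Define the angle $\phi_r(\boldsymbol\mu)\in[0,\pi/2]$ by
$$\cos\phi_r(\boldsymbol\mu)=\min_{R\in\mathcal R_r,\ \|R\|=1}\|P(\boldsymbol\mu)R\|.$$
The set $\mathcal R_r$ meets every closed ball in a compact set. Hence these minima exist, and (1.1) has a global minimizer in $\mathcal R_r$ whenever $\phi_r<\pi/2$. The following variant of a standard recovery estimate [7] shows why this angle matters.

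**Lemma 1.1.** *Write $P=P(\boldsymbol\mu)$ and $\sigma=\sigma_r(H)$. Let $H_\star\in\mathcal R_r$ attain $\sigma$, and let $\widehat H$ minimize (1.1) over $\mathcal R_r$. Then*
$$\|P[\widehat H-H_\star]\|\le2\sigma,\qquad \|H-\widehat H\|\le\sigma+\|(I-P)[\widehat H-H_\star]\|. \tag{1.2}$$
*Consequently, whenever the angle involved is less than $\pi/2$,*
$$\|H-\widehat H\|\le\sigma+2\|H\|\tan\phi_r,\qquad \|H-\widehat H\|\le(1+2\tan\phi_{2r})\,\sigma. \tag{1.3}$$

*Proof.* Minimality gives $\|P[H-\widehat H]\|\le\|P[H-H_\star]\|\le\sigma$, and the first bound follows. With $x=\|(I-P)[\widehat H-H_\star]\|$,
$$\|H-\widehat H\|^2\le\|P[H-H_\star]\|^2+\big(\|(I-P)[H-H_\star]\|+x\big)^2\le(\sigma+x)^2 .$$
Both minimizers are optimal among their own real multiples, so $\|P\widehat H\|\le\|PH\|$ and $\|H_\star\|\le\|H\|$. Apply $\|(I-P)R\|\le\|PR\|\tan\phi_r$ to each of them to obtain the first part of (1.3). For the second part, apply the same inequality in degree $2r$ to $\widehat H-H_\star\in\mathcal R_{2r}$. ∎

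### 1.2. Main Results

A *method* with $n$ evaluations deterministically chooses at most $n$ points of $\mathbb C_+$, receives the exact values of $H$ there, and returns any $\mathcal A(H)\in\mathcal H_2$. Repeating a point returns the next derivative. Each point may depend on earlier values, and the method is *nonadaptive* if none does. We charge only for evaluations. In particular, our upper bounds use global minimizers of (1.1).

The constant that governs the number of evaluations is
$$\kappa=\kappa(\Omega)=\frac1\pi\int_{-\infty}^\infty\ \max_{\lambda\in\Omega}\frac{|\operatorname{Re}\lambda|}{|\mathrm i\omega-\lambda|^2}\,d\omega\ \ge1. \tag{1.4}$$
The integrand is half the largest group delay at frequency $\omega$ of a first order all-pass system with its pole in $\Omega$. Thus $\kappa r$ is a time–bandwidth product. If $\Omega$ is convex in the hyperbolic metric $|d\lambda|/|\operatorname{Re}\lambda|$, we show that
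$$\kappa=1+\frac{\operatorname{Area}(\Omega)+\operatorname{Perimeter}(\Omega)}{2\pi}. \tag{1.5}$$

Throughout, $C$ denotes an absolute constant whose value may change between occurrences. For $0<\epsilon\le\frac12$ put
$$\Lambda=\log(2r)\log(1/\epsilon),\qquad W=\sqrt{r\Lambda}+\Lambda .$$
Note that $W=o(r)$ for fixed $\epsilon$.

**Theorem 1.2 (additive error).**

*(a) There are at most $\kappa(r+CW)$ distinct points, independent of $H$, such that for every $H\in\mathcal H_2$ every global minimizer of (1.1) satisfies*
$$\|H-\widehat H\|\le\sigma_r(H)+\epsilon\|H\|.$$

*(b) For every method with fewer than $\kappa(r-CW)$ evaluations, adaptive or not, there is a rational $H$ with*
$$\|H\|=1,\qquad\sigma_r(H)<\epsilon,\qquad\|H-\mathcal A(H)\|\ge1 .$$

**Theorem 1.3 (multiplicative error, fixed points).**

*(a) There are at most $\kappa(2r+CW)$ distinct points, independent of $H$, such that for every $H\in\mathcal H_2$ every global minimizer of (1.1) satisfies*
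$$\|H-\widehat H\|\le(1+\epsilon)\,\sigma_r(H). \tag{1.6}$$

*(b) Suppose $\Omega$ has no isolated points. For every nonadaptive method with fewer than $\kappa(2r-CW)$ evaluations there is a rational $H$ with $\|H-\mathcal A(H)\|>\sigma_r(H)/\epsilon$.*

**Theorem 1.4 (multiplicative error, outer loop).** *Suppose $\Omega$ is connected and $r\ge\kappa^{1/2}\log(8r/\epsilon)$. Algorithm 1 in section 5 attains (1.6) for every $H\in\mathcal H_2$, using values at no more than $(\kappa+C\kappa^{3/4})r$ distinct points.*

By Theorem 1.2(b), no method attains (1.6) with fewer than $\kappa(r-CW)$ evaluations. Now let $\Omega$ be connected with more than one point, and fix $\epsilon$. Consider the ratio of the optimal nonadaptive cost of (1.6) to the optimal adaptive cost. As $r\to\infty$, all its limit points lie between $2/(1+C\kappa^{-1/4})$ and $2$.

## 2. Properties of Model Spaces

We first collect the facts about $\mathcal H_2$ and hyperbolic geometry that the proofs use.

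### 2.1. Transfer to the Disk

The map $H\mapsto\frac{\sqrt2}{1-z}H\big(\frac{1+z}{1-z}\big)$ is unitary from $\mathcal H_2$ onto the Hardy space $H^2$ of the unit disk $\mathbb D$. We work there from now on. Let $K\subset\mathbb D$ be the image of $-\overline\Omega$ under $s\mapsto(s-1)/(s+1)$. Let $m$ be normalized length on the unit circle $\mathbb T$, and write
$$b_a(z)=\frac{z-a}{1-\bar az},\qquad p_a(\zeta)=\frac{1-|a|^2}{|\zeta-a|^2}.$$
Conformal invariance of harmonic measure gives
$$\kappa=\kappa(K)=\int_{\mathbb T}\max_{a\in K}p_a\,dm .$$

For a finite Blaschke product $B=\prod_jb_{a_j}$, let $P_B$ be the orthogonal projector onto the *model space*
$$\mathcal V_B=H^2\ominus BH^2=\Big\{p\Big/\prod_j(1-\bar a_jz):\ \deg p<\deg B\Big\}.$$
On $\mathbb T$, the derivative of $\arg B$ with respect to angle is $|B'|=\sum_jp_{a_j}$. Its integral against $m$ is $\deg B$.

The projector $P(\boldsymbol\mu)$ becomes $P_B$, where the zeros of $B$ are the images of the $\mu_j$. We accordingly write $\phi_r(B)$ for $\phi_r(\boldsymbol\mu)$. The set $\mathcal R_r$ becomes the union of the spaces $\mathcal V_b$ over all $b$ of degree $r$ with zeros in $K$.

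### 2.2. Subspace Angles

Define $\phi(B,b)\in[0,\pi/2]$ by $\sin\phi(B,b)=\|(I-P_B)P_b\|$. Then $\phi_r(B)$ is the maximum of $\phi(B,b)$ over the products $b$ just described. The next formula is classical [19, 22].

**Lemma 2.1.** *For finite Blaschke products $B$ and $b$,*
$$\sin\phi(B,b)=\inf_{F\in H^\infty}\|B/b-F\|_{L^\infty(\mathbb T)}=\sup_{\|f\|_{H^1}\le1}\Big|\frac1{2\pi}\oint_{\mathbb T}\frac Bb\,f\,dz\Big|.$$

*Proof.* Let $M_B$ be multiplication by $B$ on $H^2$. It is an isometry and $I-P_B=M_BM_B^*$, so $\sin\phi(B,b)=\|P_bM_B\|$. Also $P_bf=b\,P_-(\bar bf)$, where $P_-$ projects $L^2$ onto $L^2\ominus H^2$. Hence $\|P_bM_B\|$ is the norm of the Hankel operator with symbol $B/b$. By Nehari's theorem this norm is the distance from the symbol to $H^\infty$. The last expression is the dual form of that distance. ∎

In particular, $\sin\phi(B,b)$ is 1-Lipschitz in each argument for the uniform norm. Moreover, common factors cancel:
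$$\phi(Bb_0,\,bb_0)=\phi(B,b)\quad\text{for every finite Blaschke product }b_0. \tag{2.1}$$

### 2.3. Hyperbolic Geometry of the Pole Region

Distances $d$, lengths $\ell$ and areas inside $\mathbb D$ refer to the metric $2|dz|/(1-|z|^2)$. Write $K_t=\{z:d(z,K)\le t\}$. We use Harnack's inequality
$$p_a\le e^{d(a,a')}p_{a'} \tag{2.2}$$
and the Green function
$$-\log|b_a(z)|=g(d(z,a)),\qquad g(s)=\log\coth(s/2).$$
Here $g'(s)=-1/\sinh s$ and $g(s)\ge2e^{-s}$. Thus $|g'|\le2g$ on $[1,\infty)$, and
$$g(s+h)\ge e^{-2h}g(s)\qquad(s\ge1,\ h\ge0). \tag{2.3}$$

The *exterior* of a compact subset of $\mathbb D$ is the component of its complement in $\mathbb D$ adjacent to $\mathbb T$. Its *outer boundary* is the boundary of that component in $\mathbb D$. The next three statements are proved in the appendix.

**Proposition 2.2.** *For all $t>0$ we have $\operatorname{Area}(K_t)\le\pi\kappa e^t$, and the ratio of the two sides tends to one as $t\to\infty$. If $K$ is hyperbolically convex, then (1.5) holds, with the perimeter of a segment taken as twice its length.*

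**Lemma 2.3.** *Let $E\subset K$ be finite and nonempty. For all but finitely many $t>0$, the outer boundary of $E_t$ is a disjoint union of piecewise circular Jordan curves. Each has length at least $2\pi\sinh t$, and their total length is at most $2\pi\kappa(1-e^{-t})^{-2}\sinh t$.*

**Lemma 2.4.** *For $0<\delta\le\frac12$ there are a partition of $\mathbb T$ into at most $C\kappa/\delta$ arcs $I_j$, and points $a_j\in K$, such that*
$$\sum_j\int_{I_j}p_{a_j}\,dm\ge(1-2\delta)\kappa .$$

As an example, let $\Omega$ consist of the poles with $\omega_0\le|\lambda|\le\omega_1$ and damping ratio $|\operatorname{Re}\lambda|/|\lambda|\ge1/\cosh Y$. Take as coordinates $x=\log|\lambda|$ and the signed distance $y$ to the real axis. The metric is $\cosh^2y\,dx^2+dy^2$, and $\Omega$ is the convex set $\log\omega_0\le x\le\log\omega_1$, $|y|\le Y$. Formula (1.5) gives
$$\kappa=1+\frac{e^Y\log(\omega_1/\omega_0)+2Y}{\pi}.$$
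Real poles spread over eight decades have $\kappa\approx6.9$. At one percent damping, each decade adds about $147$ to $\kappa$.

## 3. Existing Results

### 3.1. Algorithms

IRKA [13] and the projected $\mathcal H_2$ method [15] seek first order optimality conditions. So do the subspace methods of [5, 17] and the Newton method of [2], which uses hyperbolic geometry to keep its iterates stable. QuadVF [9] and the method of [8] work from samples chosen in advance. We know of no earlier sharp count of the evaluations needed for global near-optimality.

### 3.2. Recovery from Linear Measurements

Problem (1.1) is an instance of the best fit estimator in the Riesz norm studied by Cohen, Dolbeault, Mula, and Somacal [7], who extend the linear theory of [3]. They bound its error by a stability constant, which in our setting is $1/\cos\phi_{2r}$. The use of differences of models, in both upper and lower bounds, comes from the null space property of Cohen, Dahmen, and DeVore [6]. For linear spaces, the number of measurements that controls such an angle is called the stable sampling rate [1].

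These theories reduce our nonadaptive question to estimating an angle. Our contribution is to find where that angle changes, over all point sets and for every compact pole region.

### 3.3. Blaschke Products and Sampling Densities

For $r=1$, Lemma 2.1 gives $\sin\phi_1(B)=\max_K|B|$. Minimizing this is a classical problem governed by condenser capacity [10].

For large $r$, the closest results concern the disk $K=\{|a|\le\rho\}$ and the single product $B=z^n$. Pták and Young [20] identify the matrices that maximize the norm of a function of a contraction with bounded spectral radius. The Taylor coefficients of $b_\rho^r$ become exponentially small past the index $r(1+\rho)/(1-\rho)$. Borichev, Fouchet, and Zarouf [4] give their full asymptotics, extending work of Szehr and Zarouf. For this disk $\kappa=(1+\rho)/(1-\rho)$, so our lower bound shows that no other choice of points moves the transition earlier.

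The thresholds $\kappa r$ and $2\kappa r$ resemble Landau's density [16] and its doubling for signals with unknown spectrum [18].

## 4. The Threshold for the Subspace Angle

Theorems 1.2 and 1.3 follow from two estimates on $\phi_r$.

**Theorem 4.1.** *Let $0<\eta\le\frac12$ and $L=\log(r/\eta)$. There is a Blaschke product $B$ with distinct zeros such that*
$$\sin\phi_r(B)\le\eta,\qquad\deg B\le\kappa\big(r+C\sqrt{rL}+CL\big).$$

**Theorem 4.2.** *Let $0<\gamma\le\frac12$. If $\cos\phi(B,b_a^r)\ge\gamma$ for every $a\in K$, then*
$$\deg B\ge\kappa\Big(r-C\sqrt{r\log(2r)\log(1/\gamma)}\Big).$$

### 4.1. Selecting Interpolation Points

A standard contour estimate reduces Theorem 4.1 to making $B$ small on a neighborhood of $K$.

**Lemma 4.3.** *For every $s>0$, $\ \sin\phi_r(B)\le r\,e^{rg(s)}\max_{K_s}|B|$.*

*Proof.* Let $b$ have $r$ zeros, all in $K$, and let $D\subset K_s$ be the union of the disks of radius $s$ about them. Move the integral in Lemma 2.1 to $\partial D$, where $|b|\ge e^{-rg(s)}$. This contour lies on at most $r$ circles.

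On each circle, $\frac1{2\pi}\int|f|\,|dz|\le\|f\|_{H^1}$. For a circle centered at zero, this follows from monotonicity of integral means. For any other circle, apply that case to $(f\circ\varphi)\varphi'$, where $\varphi$ is a suitable automorphism of $\mathbb D$. ∎

We place the points at equal hyperbolic spacing on curves at a fixed distance from the pole region. Choose a finite set $E\subset K$ with $K\subset E_{1/r}$. Choose $t\ge1$ outside the exceptional set of Lemma 2.3, and a number $k>0$. Let $\Gamma$ be the outer boundary of $E_t$, and put
$$h=\frac{2\pi\sinh t}{k}.$$
Divide each curve of $\Gamma$, of length $\ell_j$, into $\lceil\ell_j/h\rceil$ equal arcs. Let $B$ have simple zeros at their midpoints.

**Lemma 4.4.** *This product satisfies*
$$\deg B\le\frac{\kappa(k+1)}{(1-e^{-t})^2},\qquad-\log|B|\ge(k-\pi e^t)\,g(t+1)\quad\text{on }E_{t+1}.$$

*Proof.* By Lemma 2.3, $\lceil\ell_j/h\rceil\le(k+1)\ell_j/(2\pi\sinh t)$. Summing over $j$ gives the bound on the degree.

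Let $G$ be the exterior of $E_t$, and define
$$U(z)=\frac1{2\pi\sinh t}\int_\Gamma g(d(z,\xi))\,d\ell(\xi),\qquad
u(z)=\begin{cases}g(d(z,E)),&z\in G,\\ g(t),&z\in\mathbb D\setminus G.\end{cases}$$
Both functions are continuous and tend to zero at $\mathbb T$. As distributions, $\Delta U=-d\ell|_\Gamma/\sinh t$.

The function $u$ is Lipschitz and piecewise harmonic, with finitely many circular arcs or segments as interfaces. By Green's formula, $\Delta u$ is the measure on these interfaces given by the jump of the normal derivative. In $G$, $u$ is the maximum of the harmonic functions $g(d(\cdot,a))$, $a\in E$, so $\Delta u\ge0$ there. Across $\Gamma$, the outward hyperbolic normal derivative jumps from $0$ to $g'(t)=-1/\sinh t$. The product of normal derivative and length is conformally invariant, so $\Delta u$ and $\Delta U$ agree on $\Gamma$.

Therefore $U-u$ is superharmonic in $\mathbb D$. The minimum principle gives $U\ge u$.

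Let $z$ lie on the outer boundary of $E_{t+1}$. Then $z\in G$, $u(z)=g(t+1)$, and $d(z,\Gamma)\ge1$. If $\xi$ lies on the arc with midpoint $a$, then (2.3) gives $g(d(z,a))\ge e^{-h}g(d(z,\xi))$. Average over each arc, whose length is at most $h$, and sum:
$$-\log|B(z)|\ge\frac{e^{-h}}h\int_\Gamma g(d(z,\xi))\,d\ell(\xi)=ke^{-h}U(z)\ge ke^{-h}g(t+1).$$
Finally, $ke^{-h}\ge k-kh\ge k-\pi e^t$. The maximum principle for $B$ extends the bound to all of $E_{t+1}$. ∎

*Proof of Theorem 4.1.* Apply Lemma 4.3 with $s=t+1-1/r\ge1$. Then $K_s\subset E_{t+1}$, and (2.3) gives
$$rg(s)\le re^{2/r}g(t+1)\le(r+7)\,g(t+1).$$
By Lemma 4.4,
$$\sin\phi_r(B)\le r\exp\big(-(k-r-7-\pi e^t)\,g(t+1)\big).$$
Since $g(t+1)\ge2e^{-t-1}$, the right side is at most $\eta$ when
$$k=r+7+\pi e^t+\tfrac12e^{t+1}L.$$
Choose a nonexceptional $t$ with $3\le e^t-\sqrt{r/L}\le4$. Then $(1-e^{-t})^{-2}\le1+4e^{-t}$, and
$$\deg B\le\kappa(1+4e^{-t})(r+Ce^tL)\le\kappa\big(r+C\sqrt{rL}+CL\big).\qquad∎$$

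### 4.2. A Necessary Density

We next show that, unless the angle is extremely close to $\pi/2$, the density $|B'|$ dominates $|b'|$ on average over each arc. The proof uses the factorization behind the Devinatz–Widom criterion for Toeplitz operators. Its use for families of kernels goes back to Hruščëv, Nikol'skii, and Pavlov [14]; see also [19].

For real functions on $\mathbb T$, a prime denotes the derivative with respect to angle and a tilde denotes the conjugate function.

**Lemma 4.5.** *If $\cos\phi(B,b)\ge\gamma>0$, then every Lipschitz function $\psi\ge0$ on $\mathbb T$ satisfies*
$$\int\psi|B'|\,dm\ge\int\psi|b'|\,dm-C\log(2/\gamma)\big(\|\psi'\|_1+\|\widetilde{\psi'}\|_1\big).$$

*Proof.* By Lemma 2.1, the distance from $B/b$ to $H^\infty$ is at most $1-\gamma^2/2$. Fejér means are contractive on $L^\infty$, and those of $B/b$ converge uniformly. Hence there is a polynomial $F$ such that, on $\mathbb T$,
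$$|1-bF/B|=|B/b-F|\le1-\gamma^2/3.$$
It follows that $\alpha=\arg(bF/B)$ is a smooth function on $\mathbb T$ with $|\alpha|<\pi/2$. Likewise $v=\log|F|$ is smooth, with $|v|\le\log(3/\gamma^2)$.

Factor $F=B_1e^{v+\mathrm i\tilde v}$, where $B_1$ is a finite Blaschke product times a unimodular constant. Differentiating the argument gives
$$|B'|=|b'|+|B_1'|+\tilde v'-\alpha'\ge|b'|+\tilde v'-\alpha'.$$
Multiply by $\psi$ and integrate. Integration by parts and skew-adjointness of conjugation turn the last two terms into
$$\int v\,\widetilde{\psi'}\,dm+\int\alpha\,\psi'\,dm.$$
The bounds on $v$ and $\alpha$ complete the proof. ∎

*Proof of Theorem 4.2.* Let $0<\delta\le\frac12$. We claim that for every $a\in K$ and every arc $I$,
$$\int_I|B'|\,dm\ge(1-\delta)\,r\int_Ip_a\,dm-C\log(1/\delta)\log(1/\gamma). \tag{4.1}$$
Both integrals and the angle $\phi(B,b_a^r)$ are invariant under automorphisms of $\mathbb D$. We may therefore take $a=0$.

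Let $\psi$ vanish outside $I$, be linear on the two end arcs $J_1,J_2\subset I$ of length $\delta|I|$, and equal one between them. Then
$$\int\psi\,dm=(1-\delta)\,m(I),\qquad\psi'=\frac{\mathbf 1_{J_1}}{|J_1|}-\frac{\mathbf 1_{J_2}}{|J_2|}.$$
Enlarge each $J_i$ to $I$ in $O(\log(1/\delta))$ steps, at most doubling its length each time. Telescoping writes $\psi'$ as a sum of $O(\log(1/\delta))$ functions. Each has mean zero, is supported on an arc $J$, and is bounded by $1/|J|$. The conjugates of such atoms have uniformly bounded $L^1$ norm [12]. Thus $\|\psi'\|_1+\|\widetilde{\psi'}\|_1\le C\log(1/\delta)$, and Lemma 4.5 gives (4.1).

Now sum (4.1) over the partition in Lemma 2.4:
$$\deg B\ge\kappa\Big((1-3\delta)r-C\delta^{-1}\log(1/\delta)\log(1/\gamma)\Big).$$
Take $\delta^2=\log(2r)\log(1/\gamma)/r$, so that $\log(1/\delta)\le\log(2r)$. This proves the theorem if $\delta\le\frac12$. If $\delta>\frac12$, the asserted bound is negative once $C\ge2$. ∎

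### 4.3. From Angles to Evaluations

*Proof of Theorem 1.2.* Part (a) follows from (1.3) and Theorem 4.1 with $\eta=\epsilon/3$.

For (b), run the method on the zero function, and let $B$ have its zeros at the points chosen, with multiplicity. By Theorem 4.2 there is a unit vector $R\in\mathcal R_r$ with $\|P_BR\|<\epsilon$. Set
$$N=\frac{(I-P_B)R}{\|(I-P_B)R\|}.$$
This is a rational unit vector. Its distance from the line spanned by $R$ is $\|P_BR\|$, so $\sigma_r(\pm N)<\epsilon$.

Since $N\in BH^2$, the runs on $N$ and $-N$ receive only zeros and both return $\mathcal A(0)$. At least one of $\pm N$ is at distance one or more from $\mathcal A(0)$. ∎

*Proof of Theorem 1.3.* Part (a) follows from (1.3) and Theorem 4.1 in degree $2r$.

For (b), let $B$ describe the points of the method. Theorem 4.2 gives $a\in K$ with $\cos\phi(B,b_a^{2r})<\epsilon/2$. Since $a$ is not isolated, continuity gives $a'\in K\setminus\{a\}$ with $\cos\phi(B,b_a^rb_{a'}^r)<\epsilon/2$. By partial fractions, there is a unit vector $D=R_1-R_2$ with $R_1,R_2\in\mathcal R_r$ and $\|P_BD\|<\epsilon/2$.

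If $\mathcal A(R_1)\ne R_1$, take $H=R_1$. Otherwise take
$$H=R_1-(I-P_B)D=R_2+P_BD.$$
This function gives the same data as $R_1$. Hence $\|H-\mathcal A(H)\|=\|(I-P_B)D\|>\frac12$, whereas $\sigma_r(H)\le\|P_BD\|<\epsilon/2$. ∎

Some condition on $\Omega$ is necessary in Theorem 1.3(b). If $\Omega$ is a single point, then $\mathcal R_r$ is a model space, and $r$ evaluations determine the optimal ROM.

### 4.4. Samples on the Imaginary Axis

Suppose a method for rational inputs may also evaluate $H(\mathrm i\omega)$ and $\lim_{s\to\infty}sH(s)$, as QuadVF does. The lower bounds still hold.

To see this, return to the half plane. Multiply the function with zero data, $N$ or $(I-P_B)D$, by $(s-\mathrm i\omega)/(s-\mathrm i\omega+\delta)$ for each sampled frequency, and by $1/(1+\delta s)$. The product gives zero for the additional data too. It converges to the original function in $\mathcal H_2$ as $\delta\downarrow0$, so both proofs apply for small $\delta$.

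### 4.5. A Consequence for ADI Shifts

Lemma 2.1 has a familiar matrix form [20, 22]:
$$\sin\phi_r(\boldsymbol\mu)=\max_{\mathbf A}\Big\|\prod_{j=1}^n(\mathbf A+\overline{\mu_j}\mathbf I)(\mathbf A-\mu_j\mathbf I)^{-1}\Big\|_2 .$$
The maximum is over $r\times r$ matrices with $\mathbf A+\mathbf A^*\preceq0$ and spectrum in $\Omega$.

Indeed, the Cayley transform of $-\mathbf A^*$ is an arbitrary contraction $\mathbf T$ with spectrum in $K$. If $b$ has the eigenvalues of $\mathbf T$ as its zeros, then $b(\mathbf T)=0$. Von Neumann's inequality gives $\|B(\mathbf T)\|_2\le\|B-bF\|_\infty$ for all $F\in H^\infty$. The compression of the shift to $\mathcal V_b$ attains the value $\|P_bM_B\|=\sin\phi(B,b)$.

The matrix product above is the error factor of the ADI iteration. For the best shifts chosen from $\Omega$ and $r$ alone, its worst-case norm therefore falls from $1-o(1)$ to $o(1)$ at $n=(1+o(1))\kappa r$.

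## 5. Outer Loop: Saving the Factor of Two

A fixed set of points must resolve the difference of two unknown ROMs. Once the reflected poles of the current iterate have been sampled, (2.1) cancels them, and only $r$ unknown poles remain. This makes the outer loop contract toward a neighborhood of the global optimizer. To bound the number of iterations we need a starting guess within a controlled factor of optimal, and an exponentially large factor suffices.

### 5.1. Initialization

**Lemma 5.1.** *Let $K$ be connected and $1\le\tau\le\kappa$. There is a Blaschke product $B_c$ with*
$$\deg B_c\le6r\kappa/\tau,\qquad\cos\phi_{2r}(B_c)\ge e^{-13r\tau}.$$
*Its zeros can be chosen distinct and outside any given finite set.*

*Proof.* Take a maximal set $a_1,\dots,a_M\in K$ with mutual distances at least $6\tau$. If $M\ge2$, connectedness gives points of $K$ at distances $0,2,\dots,2\lfloor\tau\rfloor$ from each $a_j$. The open disks of radius one about all these points are disjoint and lie in $K_1$. Proposition 2.2 gives
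$$2\pi(\cosh1-1)M\tau\le\pi e\kappa,$$
so $M\le3\kappa/\tau$. This bound also holds if $M=1$. Put $B_c=\prod_jb_{a_j}^{2r}$.

Let $b$ have zeros $z_1,\dots,z_{2r}\in K$. By maximality, $B_c$ has a divisor $\beta$ with zeros $w_1,\dots,w_{2r}$ such that $d(z_i,w_i)\le6\tau$. Define
$$F(z)=\prod_{i=1}^{2r}\frac{1-\bar z_iz}{1-\bar w_iz}\sqrt{\frac{1-|w_i|^2}{1-|z_i|^2}}.$$
On $\mathbb T$ we have $|F|^2=\prod_ip_{w_i}/p_{z_i}$, so $\|F^{\pm1}\|_\infty\le e^{6r\tau}$ by (2.2). Multiplication by $F$ maps $\mathcal V_b$ onto $\mathcal V_\beta$ and $\beta H^2$ onto itself. For $f\in\mathcal V_b$, therefore,
$$\|P_{B_c}f\|\ge\operatorname{dist}(f,\beta H^2)\ge e^{-6r\tau}\operatorname{dist}(Ff,\beta H^2)=e^{-6r\tau}\|Ff\|\ge e^{-12r\tau}\|f\|.$$
By Lemma 2.1, the weaker bound $e^{-13r\tau}$ survives a small perturbation of the zeros. ∎

### 5.2. The Iteration

The following algorithm uses the IRKA-inspired update of [15, section 5], started from a particular set of points.

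**Algorithm 1.** Set $\tau=\kappa^{1/4}$, $\eta=\frac13e^{-r/\tau^2}$, and $J=\lceil13\tau^3\rceil$.

1. Take $B_f$ from Theorem 4.1 with $\sin\phi_r(B_f)\le\eta/2$. Take $B_c$ from Lemma 5.1, avoiding the zeros of $B_f$. Evaluate $H$ at the zeros of $B_fB_c$, and let $\widehat H^0$ be a global minimizer of (1.1).
2. For $j=0,\dots,J$:
   - Choose $b^{(j)}$ of degree $r$, with zeros in $K$, such that $\widehat H^j\in\mathcal V_{b^{(j)}}$. Its zeros are the reflected poles of $\widehat H^j$, padded if necessary.
   - Append these zeros to the interpolation points and evaluate $H$ there. If repetitions occur, first perturb the new points, changing their Blaschke product by at most $\eta/2$ in the uniform norm.
   - Let $\widehat H^{j+1}$ be a global minimizer of (1.1) for the enlarged set.
3. Return $\widehat H^{J+1}$.

*Proof of Theorem 1.4.* The hypothesis on $r$ gives $24\eta\le\epsilon$ and $\log(2r/\eta)\le2r/\tau^2$. Hence $\deg B_f\le\kappa r(1+C/\tau)$, and the total number of points is at most
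$$\kappa r(1+C/\tau)+6r\kappa/\tau+(J+1)r\le(\kappa+C\kappa^{3/4})r.$$

Let $H_\star$ and $\sigma$ be as in Lemma 1.1, and put $e_j=\|\widehat H^j-H_\star\|$. By (1.2) and Lemma 5.1, $e_0\le2\sigma e^{13r\tau}$.

Let $P$ be the projector used to compute $\widehat H^{j+1}$. Any $R\in\mathcal R_r$ lies in some $\mathcal V_b$ with $r$ zeros in $K$, and then $R-\widehat H^j\in\mathcal V_{bb^{(j)}}$. By (2.1),
$$\sin\phi\big(B_fb^{(j)},\,bb^{(j)}\big)=\sin\phi(B_f,b)\le\eta/2.$$
The perturbation adds at most $\eta/2$, and the remaining points only enlarge the range of $P$. Therefore
$$\|(I-P)[R-\widehat H^j]\|\le\eta\,\|R-\widehat H^j\|\qquad\text{for all }R\in\mathcal R_r.$$
Apply this to $R=\widehat H^{j+1}$ and to $R=H_\star$, and use the triangle inequality:
$$\|(I-P)[\widehat H^{j+1}-H_\star]\|\le\eta\,(e_{j+1}+2e_j). \tag{5.1}$$

Together with (1.2), this gives $e_{j+1}\le2\sigma+\eta(e_{j+1}+2e_j)$. Since $\eta\le\frac16$,
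$$e_{j+1}\le3\sigma+3\eta e_j,\qquad\text{and so}\qquad e_j\le6\sigma+(3\eta)^je_0.$$
Now $(3\eta)^J\le e^{-13r\tau}$, so $e_J$ and $e_{J+1}$ are at most $8\sigma$. Inserting (5.1) with $j=J$ into (1.2) yields
$$\|H-\widehat H^{J+1}\|\le(1+24\eta)\sigma\le(1+\epsilon)\sigma.\qquad∎$$

## 6. Real Reduced Order Models

Suppose now that $\Omega$ is symmetric about the real axis. Restrict attention to real $H$, meaning $H(\bar s)=\overline{H(s)}$, and to ROMs with real coefficients. One evaluation then supplies the values at two conjugate points, and poles also come in conjugate pairs. The relevant constant is
$$\kappa_{\mathbb R}=\int_{\mathbb T}w\,dm,\qquad w=\max_{a\in K}\tfrac12(p_a+p_{\bar a}).$$
It lies between $\kappa/2$ and $\kappa$, and it equals $\kappa$ when $\Omega\subset\mathbb R$. In this section the constants may depend on $\Omega$.

**Theorem 6.1.** *Fix a symmetric $\Omega$ and $0<\delta<1$. There is $c>0$ such that, for all sufficiently large $r$, the real versions of Theorems 1.2 and 1.3 hold with $\epsilon=e^{-cr}$ and with the respective numbers of evaluations replaced by*
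$$\tfrac12(1\pm\delta)\kappa_{\mathbb R}r\qquad\text{and}\qquad(1\pm\delta)\kappa_{\mathbb R}r.$$
*The upper sign applies to parts (a) and the lower sign to parts (b). The real version of Theorem 1.3(b) again assumes that $\Omega$ has no isolated points.*

*Proof.* Call a Blaschke product symmetric if its zeros, counted with multiplicity, are closed under conjugation. A real ROM lies in $\mathcal V_b$ for a symmetric $b$ with at most $r$ zeros, all in $K$. Such a product satisfies $|b'|\le rw$.

*Upper bounds.* The function $w$ is continuous, positive and invariant under conjugation. Approximate a suitable multiple of it uniformly by its Poisson integral, and then by a symmetric Riemann sum with nonreal nodes and positive rational weights. Clearing denominators gives an integer $k$ and a symmetric product $\beta$ without real zeros such that
$$(1+\delta/4)\,kw\le|\beta'|\le(1+\delta/2)\,kw.$$

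As $\rho\uparrow1$, we have $-\log|b_a(\rho\zeta)|/(1-\rho)\to p_a(\zeta)$, uniformly for $\zeta\in\mathbb T$ and $a$ in compact subsets of $\mathbb D$. We can therefore fix $\rho$, with $K\subset\{|z|<\rho\}$, such that
$$-\log|\beta(\rho\zeta)|\ge(1-\rho)(1+\delta/6)\,kw(\zeta),\qquad-\log|b(\rho\zeta)|\le(1-\rho)(1+\delta/12)\,rw(\zeta)$$
for all $r$ and all $b$ as above.

With $B=\beta^{\lceil r/k\rceil}$, it follows that $|B/b|\le e^{-c_1r}$ on $|z|=\rho$, for some $c_1>0$. Moving the integral in Lemma 2.1 to this circle gives $\sin\phi(B,b)\le e^{-c_1r}$. Also
$$\deg B\le(1+\delta/2)\kappa_{\mathbb R}(r+k),$$
and only half as many evaluations are needed. A small symmetric perturbation makes the zeros distinct. Lemma 1.1 holds for real ROMs with the same proof. Applying the construction in degrees $r$ and $2r$ proves both parts (a).

*Lower bounds.* Let $B$ have as zeros the $n$ evaluation points together with their conjugates, so that $\deg B=2n$. For an adaptive method, use the run on the zero function. By continuity there are a finite smooth partition of unity $\{\psi_j\}$ and points $a_j\in K$, independent of $r$, with
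$$\sum_j\int\psi_j\,\tfrac12(p_{a_j}+p_{\bar a_j})\,dm\ge(1-\delta/2)\kappa_{\mathbb R}.$$

Let $q=\lfloor r/2\rfloor$ for Theorem 1.2 and $q=2\lfloor r/2\rfloor$ for Theorem 1.3. If $\cos\phi\big(B,(b_{a_j}b_{\bar a_j})^q\big)\ge\gamma$ for every $j$, then summing Lemma 4.5 gives
$$2n\ge2q(1-\delta/2)\kappa_{\mathbb R}-C_{\Omega,\delta}\log(2/\gamma).$$
Under the stated bounds on $n$, one of these cosines is therefore less than $e^{-c_2r}$, for some $c_2>0$. For Theorem 1.3, move half of the $q$ conjugate pairs to a different, nearby pair in $K$, preserving this inequality.

The involution $f(z)\mapsto\overline{f(\bar z)}$ commutes with the projectors of symmetric products. Hence the angle is attained by a real function. The proofs in section 4.3 now apply with all functions real. ∎

## 7. Conclusion

For ROMs with poles in a compact region, the projected $\mathcal H_2$ problem becomes a global substitute for the original problem at a definite sampling rate, which is set by the hyperbolic geometry of the region. With suitable points and global inner solves, it attains the optimal deterministic rate $\kappa r$ for additive error. When the region has no isolated points, it also attains the optimal nonadaptive rate $2\kappa r$ for multiplicative error. On large connected regions, the outer loop recovers almost all of the difference.

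These are worst-case statements about exact data, and a particular system may need far fewer evaluations. We have not treated randomized methods, noise, or the cost of solving the projected problem globally. For fixed $\Omega$, the exact adaptive rate for multiplicative error remains open.

## Appendix A

### A.1. Proof of Proposition 2.2

First let $E\subset\mathbb D$ be finite and nonempty. The Voronoi cell of $a\in E$ is an intersection of hyperbolic half planes, so it is convex. For each $a$, take the angular measure of the directions in which the geodesic segment of length $t$ from $a$ stays in its cell. Let $\Theta(t)$ be the sum of these measures. Then $\Theta$ is nonincreasing, and polar coordinates give
$$\ell\{z:d(z,E)=t\}=\Theta(t)\sinh t,\qquad A(t):=\operatorname{Area}(E_t)=\int_0^t\Theta(s)\sinh s\,ds. \tag{A.1}$$

The identity
$$\sinh^2\frac{d(z,a)}2=\frac{|z-a|^2}{(1-|z|^2)(1-|a|^2)}$$
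shows that a nearest point of $E$ to $z$ maximizes $(1-|a|^2)/|z-a|^2$. Two distinct Poisson kernels agree at no more than two points, because their reciprocals are trigonometric polynomials of degree at most one.

Let $z\to\zeta\in\mathbb T$ and use convexity of the cells. For all but finitely many $\zeta$, the ray from $a$ to $\zeta$ stays in the cell of $a$ exactly when $a$ maximizes $p_a(\zeta)$ over $E$. Angular measure at $a$ is $2\pi p_a\,dm$. Therefore
$$\Theta(t)\to2\pi\kappa(E),\qquad e^{-t}A(t)\to\pi\kappa(E).$$

By the hyperbolic isoperimetric inequality, the perimeter of a bounded region is at least its area. Hence $A'\ge A$ almost everywhere. So $e^{-t}A(t)$ is nondecreasing, and $A(t)\le\pi\kappa(E)e^t$.

For general $K$, choose a finite $E$ with $E\subset K\subset E_\delta$. Then $E_t\subset K_t\subset E_{t+\delta}$, and $\kappa(E)\le\kappa\le e^\delta\kappa(E)$ by (2.2). Letting $\delta\to0$ proves both the bound and the limit.

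If $K$ is convex, with area $A_0$ and perimeter $L_0$, the hyperbolic Steiner formula [21] states that
$$\operatorname{Area}(K_t)=A_0\cosh t+L_0\sinh t+2\pi(\cosh t-1).$$
Dividing by $\pi e^t$ and letting $t\to\infty$ gives (1.5). ∎

### A.2. Proof of Lemma 2.3

Exclude the finitely many $t$ for which two of the circles of radius $t$ about points of $E$ are tangent, or three have a common point. The boundary of $E_t$ is then a disjoint union of piecewise circular Jordan curves.

Each curve of the outer boundary encloses one of the disks. Radial projection of the curve onto the boundary of that disk is surjective and does not increase length. Thus the curve has length at least $2\pi\sinh t$.

Since $\Theta$ is nonincreasing,
$$\Theta(t)(\cosh t-1)\le A(t)\le\pi\kappa e^t.$$
Now use $\cosh t-1=\frac12e^t(1-e^{-t})^2$ and (A.1). ∎

### A.3. Proof of Lemma 2.4

Choose a finite $E$ with $E\subset K\subset E_\delta$, and a nonexceptional $t\in[1,2]$. Let $\Gamma$ be the outer boundary of $E_t$. By Lemma 2.3, there are at most $C\kappa/\delta$ points of $\Gamma$ such that every point of $\Gamma$ is within $\delta$ of one of them. Choose a nearest point of $E$ to each, and call the resulting set $E'$.

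Suppose $a$ is the unique maximizer of $p_a(\zeta)$ over $E$. The ray from $a$ to $\zeta$ stays in the cell of $a$, so its point $\xi$ at distance $t$ from $a$ lies on $\Gamma$. Moving $a$ to the origin shows that $p_\xi(\zeta)=e^tp_a(\zeta)$. Some $a'\in E'$ has $d(a',\xi)\le t+\delta$, and (2.2) gives
$$p_{a'}(\zeta)\ge e^{-\delta}p_a(\zeta).$$
This holds for all but finitely many $\zeta$. Hence $\kappa(E')\ge e^{-2\delta}\kappa\ge(1-2\delta)\kappa$.

The upper envelope of $M$ continuous functions on an interval, any two of which agree at most twice, has at most $2M-1$ pieces. This is the Davenport–Schinzel bound [11]. Cut $\mathbb T$ at a point where no two kernels agree, and apply it to $\{p_a:a\in E'\}$. The pieces are the required arcs. ∎
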